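\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Sharp entropy bounds for homogeneous Hermitian determinantal point processes in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fermi-sphere point process, formed by free fermions in their ground state in $\mathbb{R}^d$, has been likened in high dimensions to a sphere packing. We ask how much order this or any similar process can retain as $d$ grows. Order is measured by the entropy deficit $\Delta$, the relative entropy per particle with respect to the Poisson process, which responds to correlations of every order. We prove that every statistically homogeneous determinantal process with a continuous Hermitian kernel obeys $\Delta\le\epsilon\ln(1/\epsilon)/(1-\epsilon)$, where $\epsilon=(4/\sqrt{27})^d=(0.7698\ldots)^d$. In any bounded window, such a process becomes exactly Poisson after at most $(\pi/2)\sqrt{\epsilon}$ insertions and deletions per particle, on average. For translationally invariant kernels we prove the uniform estimate $\Delta=\frac14\int(g_2-1)^2+O(0.765^d)$ at unit density, where $g_2$ is the pair correlation function. It follows that the Fermi-sphere process has $\Delta\sim\sqrt{2/(3\pi d)}\,\epsilon$ as $d\to\infty$, so the rate $4/\sqrt{27}$ cannot be improved. Asymptotically, this deficit is the largest among determinantal processes with translationally invariant Hermitian kernels, and the smallest among all homogeneous point processes with the same density and pair correlation function.
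\end{abstract}

\noindent{\it Keywords}: Point processes, Fermions, Entropy, Decorrelation principle, Sphere packings

\section{Introduction}

Determinantal point processes are among the few models of repelling particles whose correlation functions are known exactly in every space dimension. The basic example on the line describes the eigenvalues of large random unitary matrices \cite{Dy62}. Torquato, Scardicchio and Zachary \cite{TSZ} studied its extension to $\mathbb{R}^d$, the Fermi-sphere point process, along with the wider family of Fermi-shells processes. Our aim is to determine how far from an ideal gas these processes, and their determinantal competitors, can be when $d$ is large.

At unit density, the Fermi-sphere process has the pair correlation function
\begin{equation}
g_2(r)=1-2^d\,\Gamma(1+d/2)^2\,\frac{J_{d/2}^2(Kr)}{(Kr)^d},\qquad K=2\sqrt{\pi}\,\Gamma(1+d/2)^{1/d}.
\label{g2F}
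\end{equation}
It is hyperuniform: $\int(1-g_2)=1$ in every dimension, so each particle excludes exactly one other. Two conclusions about large $d$ were drawn in \cite{TSZ}. First, the process acts as a packing of spheres of diameter $D$, where $D$ is the radius of a ball of unit volume, with a coverage fraction of at most $1/2^d$. Second, it conforms to the decorrelation principle of Torquato and Stillinger \cite{TS06}, according to which unconstrained correlations fade in high dimensions and $g_2$ accounts for those that remain. Later, Biscio and Lavancier \cite{BL16} showed that the Fermi sphere is the most repulsive choice according to criteria based on $g_2$. Baccelli and O'Reilly \cite{BO18} located the distance at which determinantal repulsion acts in high dimensions, and observed that the growing separation of neighbors is shared by the Poisson process.

These results concern a few particles at a time. They leave room for collective order, and they do not say whether a better choice of kernel could produce much more of it. A quantity that takes all correlations into account is the entropy deficit $\Delta$, the relative entropy per particle with respect to the Poisson process. In the language of liquid-state theory, $-\Delta$ is the excess entropy.

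The entropy of a determinantal process is hard to compute. Shirai and Takahashi \cite{ST03b} and Lyons and Steif \cite{LS03} bounded it on lattices, and M\'esz\'aros \cite{Me20} expressed it through conditional entropies taken in a random order. An inequality of Anari, Oveis Gharan and Vinzant \cite{AOV} bounds the deficit of a discrete determinantal measure by one nat per particle. Its continuum counterpart, $\Delta\le1$, is the best general bound that we are aware of, and it does not improve with $d$. Approximations to the likelihood \cite{PL} require a kernel of operator norm less than one, which excludes the Fermi-sphere and Fermi-shells processes.

In this paper we prove that every statistically homogeneous determinantal process with a continuous Hermitian kernel satisfies
\begin{equation}
\Delta\le\frac{\epsilon\ln(1/\epsilon)}{1-\epsilon},\qquad \epsilon=\left(\frac{4}{\sqrt{27}}\right)^d,
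\label{intro1}
\end{equation}
in every dimension. For kernels that are also translationally invariant, which is the class considered in \cite{TSZ}, we determine $\Delta$ up to an error exponentially smaller than $\epsilon$. The deficit $\Delta_F$ of the Fermi-sphere process, and the supremum over that class, then satisfy
\begin{equation}
\sup\Delta\;\sim\;\Delta_F\;\sim\;\sqrt{\frac{2}{3\pi d}}\left(\frac{4}{\sqrt{27}}\right)^d\qquad(d\to\infty).
\label{intro2}
\end{equation}
Thus no filling of reciprocal space improves on the Fermi sphere by even a constant factor. We also show that any homogeneous point process of unit density with pair correlation function (\ref{g2F}), determinantal or not, has $\Delta\ge(1-o(1))\Delta_F$. This is a quantitative form of the decorrelation principle. A true packing with coverage $1/2^d$, by contrast, has $\Delta\ge1/6$.

The proof reveals the points in a random order and follows the conditional kernel. This device has several precedents: the sampling algorithm of Hough et al.\ \cite{HKPV}, the entropy formula of \cite{Me20}, the martingales of conditional kernels of Bufetov, Qiu and Shamov \cite{BQS}, the conditioning on thinned configurations of Claeys and Glesner \cite{CG}, and the localization schemes of Chen and Eldan \cite{CE}. Our additional observation is that the sharp Young and Hausdorff--Young inequalities \cite{Be75,BL76} bound every jump of the conditional kernel, whichever points have already been revealed. Their constants are exponentially small in $d$.

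Section 2 gives definitions. Section 3 introduces the determinantal processes and the Fourier inequalities that we need. Section 4 builds the process one point at a time. The entropy bounds are proved in Section 5 and applied to the Fermi sphere and to sphere packings in Section 6. Section 7 discusses what remains open.

\section{Background on Point Processes and Entropy}

\subsection{Definitions}

All point processes have unit number density, which can be arranged by a dilation. A process is \emph{homogeneous} if its law is invariant under translations. We write $g_2$ for its pair correlation function and $h=g_2-1$. The Fourier transform is $\tilde f(k)=\int f(x)e^{-ik\cdot x}\rmd x$. Integrals, norms and convolutions in reciprocal space are taken with the measure $\mathrm{d}k/(2\pi)^d$.

A \emph{window} is a bounded Borel set $\Lambda\subset\mathbb{R}^d$ of volume $|\Lambda|>0$. We set
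\begin{equation}
\tau(\Lambda)=\frac1{|\Lambda|}\int_\Lambda\int_\Lambda h(x-y)^2\rmd x\rmd y,\qquad
\tau=\int_{\mathbb{R}^d}h(x)^2\rmd x .
\end{equation}
The number $\tau$ is the order metric of \cite{TZS}, and $\tau(\Lambda)\to\tau$ along growing cubes. The letter $C$ denotes absolute constants, independent of $d$, of the window and of the process.

\subsection{Entropy Deficit}

Let $P_\Lambda$ be the law of the process in $\Lambda$, and $\Pi_\Lambda$ that of the Poisson process. The entropy deficit in $\Lambda$ is
\begin{equation}
\Delta(\Lambda)=\frac1{|\Lambda|}\,\E\ln\frac{\mathrm{d}P_\Lambda}{\mathrm{d}\Pi_\Lambda},
\end{equation}
where $\E$ is the expectation for the process. It is infinite if the derivative does not exist. For a homogeneous process, superadditivity gives a limit $\Delta\in[0,\infty]$ along growing cubes \cite{RR67}.

We use three standard properties of relative entropy. It is unchanged if the points of both processes receive independent labels with the same law. It is the limit of its restrictions to any increasing family of $\sigma$-algebras that generates the whole. Finally, for any functional $F$ that is integrable for the process,
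\begin{equation}
|\Lambda|\,\Delta(\Lambda)\ge\E F\qquad\text{whenever $e^F$ has Poisson expectation 1.}
\label{gibbs}
\end{equation}

\section{Determinantal Point Processes}

Throughout, a \emph{kernel} is a continuous Hermitian function $H(x,y)$ with $H(x,x)=1$ whose integral operator satisfies $0\le\cH\le1$ on $L^2(\mathbb{R}^d)$. It defines a unique determinantal process, with $n$-particle densities $\det[H(x_i,x_j)]$ \cite{Ma75,So00,ST03a}. In particular $h=-|H|^2$. Applying $\cH^2\le\cH$ to approximate delta functions and using Fatou's lemma gives
\begin{equation}
\int|H(x,y)|^2\rmd y\le1 .
\label{sumrule}
\end{equation}
The restriction $\cH_\Lambda$ of $\cH$ to $L^2(\Lambda)$ has trace $|\Lambda|$.

If the process is homogeneous, then $|H(x,y)|$ depends only on $x-y$. The phase need not, as the Ginibre process shows. We call the kernel \emph{translationally invariant} if $H(x,y)=H(x-y)$. In that case the conditions on the kernel read
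\begin{equation}
0\le\tilde H\le1,\qquad\int\tilde H=1 .
\label{symbol}
\end{equation}
For the Fermi-sphere process, $\tilde H$ is the indicator function of the ball of radius $K$. For Fermi-shells processes it is the indicator function of a union of concentric shells. Ideal Fermi gases at positive temperature also belong to this class.

For $q\ge2$, define
\begin{equation}
\epsilon_q=\left[\frac{q^{q-2}}{(q-1)^{q-1}}\right]^{d/2}.
\end{equation}
Thus $\epsilon_2=1$, $\epsilon_3=(3/4)^{d/2}$, $\epsilon_4=\epsilon$ and $\epsilon_6=(0.6439\ldots)^d$. The next lemma says that any function dominated by the kernel is spread over an exponentially large volume.

\begin{lemma}\label{spread}
Let $a\in L^2(\Lambda)$ satisfy $|(a,f)|^2\le(f,\cH_\Lambda f)$ for all $f\in L^2(\Lambda)$. If the process is homogeneous, then $\int_\Lambda|a|^q\le\epsilon_q$ for $q=2$ and $q=4$. If the kernel is translationally invariant, this holds for all finite $q\ge2$.
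\end{lemma}

To prove the lemma, let $p'$ denote the exponent conjugate to $p$, and put $A_p=(p^{1/p}/p'^{\,1/p'})^{1/2}$. Then $A_2=1$ and $\epsilon_q=A_{q'}^{qd}$. By duality it suffices to show that
\begin{equation}
(f,\cH f)\le A_{q'}^{2d}\,\|f\|_{q'}^2
\label{form}
\end{equation}
for bounded $f$ supported in $\Lambda$. For $q=2$ this is $\cH\le1$.

The sharp Young inequality \cite{Be75,BL76} states that
\begin{equation}
\iint f_1(x)f_2(x-y)f_3(y)\rmd x\rmd y\le\prod_{i=1}^3A_{p_i}^d\|f_i\|_{p_i}
\end{equation}
for nonnegative $f_i$ and exponents $p_i>1$ with $\sum_i1/p_i=2$. Take $f_1=f_3=|f|$ and $f_2=|H|$, with exponents $4/3$, $2$, $4/3$. With (\ref{sumrule}), this gives (\ref{form}) for $q=4$.

The Babenko--Beckner inequality \cite{Be75} states that $\|\tilde f\|_q\le A_{q'}^d\|f\|_{q'}$ for $q\ge2$. For a translationally invariant kernel, (\ref{symbol}) implies that every $L^p$ norm of $\tilde H$ is at most one. H\"older's inequality then gives $(f,\cH f)=\int\tilde H|\tilde f|^2\le\|\tilde f\|_q^2$, and (\ref{form}) follows. \hfill$\square$

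\section{Sequential Construction of a Determinantal Process}

From now on a window $\Lambda$ is fixed, and spatial integrals run over $\Lambda$. We introduce a time $t\in[0,1)$ and always write $s=1-t$.

\subsection{Conditional Kernels}

Let
\begin{equation}
L_t=\cH_\Lambda(1-t\cH_\Lambda)^{-1}=\sum_{n\ge0}t^n\,\cH_\Lambda^{n+1}.
\end{equation}
For $n\ge1$, the integral kernel of $\cH_\Lambda^{n+1}$ is $(H(\cdot,x),\cH_\Lambda^{n-1}H(\cdot,y))$. It is continuous and positive semidefinite, and it is bounded by one because of (\ref{sumrule}). Hence $L_t(x,y)$ is continuous, positive semidefinite and bounded by $1/s$, and it increases with $t$ in the positive semidefinite order. Moreover $\partial_tL_t=L_t^2$, and $L_t\le\cH_\Lambda/s$ as operators.

For a finite set $\xi\subset\Lambda$, let $L_t(\xi)$ be the matrix $[L_t(x,y)]_{x,y\in\xi}$. When its determinant is positive, define the Schur complement
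\begin{equation}
M_t^\xi(x,y)=L_t(x,y)-L_t(x,\xi)\,L_t(\xi)^{-1}L_t(\xi,y),
\label{schur}
\end{equation}
with $M_t^\emptyset=L_t$. We suppress $t$ and $\xi$ where possible and write
\begin{equation}
m(z)=M(z,z),\qquad a_z(x)=\frac{M(x,z)}{\sqrt{m(z)}} .
\end{equation}
If $m(z)=0$, then $M(\cdot,z)=0$ and we set $a_z=0$. The usual properties of Schur complements give $0\le M\le L_t$ and, when $m(z)>0$,
\begin{equation}
m(z)=\frac{\det L_t(\xi\cup z)}{\det L_t(\xi)},\qquad
M_t^{\xi\cup z}(x,y)=M(x,y)-a_z(x)\overline{a_z(y)} .
\label{jump}
\end{equation}
Differentiating at fixed $\xi$ and using $\partial_tL_t=L_t^2$, we find
\begin{align}
\partial_tM(x,y)&=M^2(x,y)=\int m(z)\,a_z(x)\overline{a_z(y)}\rmd z,\label{drift}\\
\partial_t\ln\left[\det(1-t\cH_\Lambda)\det L_t(\xi)\right]&=-\operatorname{tr}L_t+\operatorname{tr}\left[L_t(\xi)^{-1}L_t^2(\xi)\right]=-\int m(z)\rmd z .\label{logdet}
\end{align}
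Here $M^2$ and $L_t^2$ are operator squares.

By (\ref{jump}), the rank-one operator with integral kernel $a_z(x)\overline{a_z(y)}$ is at most $M$, and hence at most $\cH_\Lambda/s$. Lemma \ref{spread}, applied to $\sqrt{s}\,a_z$, therefore yields our basic estimate:
\begin{equation}
\int|a_z(x)|^q\rmd x\le\frac{\epsilon_q}{s^{q/2}},\qquad
\int|M(x,z)|^q\rmd x\le m(z)^{q/2}\,\frac{\epsilon_q}{s^{q/2}} .
\label{key}
\end{equation}
It holds for every $\xi$ and $z$, and for the exponents allowed in the lemma. At $t=0$ and $\xi=\emptyset$ it gives $\int|H(x,z)|^q\rmd x\le\epsilon_q$. In particular $\tau(\Lambda)\le\epsilon$.

\subsection{Exact Representation of the Entropy}

Start from the empty configuration. At time $t$, in state $\xi$, add a point in $\mathrm{d}z$ at rate $m(z)\rmd z$. The total rate is at most $|\Lambda|/s$. The determinant of $L_t(\xi)$ stays positive, by (\ref{jump}) and the monotonicity of $L_t$. So this birth process is well defined for $t<1$.

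A history up to time $t$, with births at $(z_1,t_1),\dots,(z_n,t_n)$, has probability density
\begin{equation}
\prod_{i=1}^nm_{t_i-}(z_i)\,\exp\left[-\int_0^t\!\!\int m_u(z)\rmd z\rmd u\right]
=\det(1-t\cH_\Lambda)\,\det L_t(\{z_1,\dots,z_n\}).
\label{history}
\end{equation}
The equality follows by telescoping (\ref{jump}) and (\ref{logdet}).

Now give each point of the determinantal process an independent uniform label in $[0,1)$. The points with labels at most $t$ form a determinantal process with operator $t\cH_\Lambda$. By Macchi's formula \cite{Ma75,ST03a}, the probability density that they are exactly $z_1,\dots,z_n$ is $t^n$ times the right side of (\ref{history}). Their labels have conditional density $t^{-n}$. The birth process is therefore the labelled determinantal process.

For the labelled Poisson process, the density corresponding to (\ref{history}) is $e^{-t|\Lambda|}$. We take the expected logarithm of the ratio, using the left side of (\ref{history}) and the fact that births occur at rate $m$. Letting $t\to1$, we obtain
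\begin{equation}
\Delta(\Lambda)=\int_0^1\av{\phi(m_t)}\rmd t,\qquad\phi(m)=m\ln m-m+1 .
\label{entropy}
\end{equation}
Here and below, $\av{f}=|\Lambda|^{-1}\E\int f(x)\rmd x$.

It remains to describe how averages evolve. For a continuously differentiable real function $F$ on $\mathbb{R}$ or $\mathbb{C}$, let $R_F(u,v)=F(u+v)-F(u)-DF(u)v$. The drift (\ref{drift}) exactly compensates the jumps (\ref{jump}). Dynkin's formula thus gives, for fixed $x$ and $y$,
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}t}\,\E F(M(x,y))=\E\int m(z)\,R_F\Big(M(x,y),\,-a_z(x)\overline{a_z(y)}\Big)\rmd z .
\label{dynkin}
\end{equation}
We use this only in integrated form. There are no integrability issues, because the rates, jumps and drift are bounded on each interval $[0,t]$ with $t<1$. Taking $F$ linear shows that $\av{m_t}=1$.

\section{Rigorous Bounds on the Entropy Deficit}

\subsection{An Upper Bound in Every Dimension}

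\begin{theorem}\label{universal}
For every homogeneous determinantal process of unit density in $\mathbb{R}^d$ with a continuous Hermitian kernel, and every window $\Lambda$,
\begin{equation}
\Delta(\Lambda)\le\frac{\epsilon\ln(1/\epsilon)}{1-\epsilon} .
\label{upper}
\end{equation}
Moreover, its configuration $X$ in $\Lambda$ can be coupled with a Poisson configuration $Y$ so that
\begin{equation}
\E\,\#(X\triangle Y)\le\frac\pi2\sqrt\epsilon\,|\Lambda| .
\label{coupling}
\end{equation}
\end{theorem}

To prove this, let $V(t)=\av{(m_t-1)^2}$. Apply (\ref{dynkin}) with $x=y$ and $F(u)=(u-1)^2$, and integrate over $x$ before $z$. By (\ref{key}),
\begin{equation}
V'(t)=\frac1{|\Lambda|}\,\E\iint m(z)\,|a_z(x)|^4\rmd x\rmd z\le\frac{\epsilon}{s^2} .
\label{Vprime}
\end{equation}
Since $V(0)=0$, it follows that
\begin{equation}
V(t)\le\frac{\epsilon t}{s},\qquad\av{|m_t-1|}\le\sqrt{\frac{\epsilon t}{s}} .
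\label{V}
\end{equation}
Jensen's inequality with the weight $m$ gives $\av{\phi(m)}=\av{m\ln m}\le\ln\av{m^2}=\ln(1+V)$. Hence (\ref{entropy}) implies
\begin{equation}
\Delta(\Lambda)\le\int_0^1\ln\left(1+\frac{\epsilon t}{1-t}\right)\rmd t=\frac{\epsilon\ln(1/\epsilon)}{1-\epsilon} .
\end{equation}

For the coupling, take a unit Poisson process of triples $(z,t,v)$ in $\Lambda\times[0,1)\times[0,\infty)$. Put $z$ in $Y$ if $v\le1$, and put it in $X$ if $v\le m_{t-}(z)$. The second rule generates the birth process. The expected number of disagreements is $|\Lambda|\int_0^1\av{|m_t-1|}\rmd t$. Now (\ref{coupling}) follows from (\ref{V}) and $\int_0^1\sqrt{t/(1-t)}\rmd t=\pi/2$. \hfill$\square$

\medskip
The right side of (\ref{upper}) is approximately $0.87$, $0.053$ and $2.7\times10^{-5}$ for $d=1$, $17$ and $50$, respectively.

\subsection{Lower Bounds}

The finer estimates involve the constants
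\begin{equation}
\eta=\epsilon^{1/2}\epsilon_3=(0.7598\ldots)^d,\qquad
s_0=\frac{\epsilon^2}{\eta}=(0.7798\ldots)^d,\qquad
\theta=\frac{2}{3^{7/8}}=0.7648\ldots
\end{equation}
Here $\eta=3^{-d/4}$, and direct substitution gives
\begin{equation}
\epsilon_3\,s_0^{1/2}=\epsilon^{3/2}s_0^{-1/2}=\theta^d,\qquad\eta<\theta^d<\epsilon<s_0 .
\label{constants}
\end{equation}

\begin{theorem}\label{lower}
{\rm(i)} Every process covered by Theorem \ref{universal} satisfies $\Delta(\Lambda)\ge\tau(\Lambda)/4$.

{\rm(ii)} Let $H$ be a translationally invariant kernel. Every point process of unit density with $g_2=1-|H|^2$, determinantal or not, satisfies $\Delta(\Lambda)\ge\tau(\Lambda)/4-\theta^d$.
\end{theorem}

Both parts come from one trial functional. Give each point an independent uniform label in $\{1,\dots,n\}$. Let $Y_j$ be the set of points with label $j$, and put $t_j=(j-1)/n$. For bounded functions $c(x)$ and $w(x,y)\ge0$, define
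\begin{align}
U_j(x)&=t_j\,c(x)-\sum_{y\in Y_1\cup\dots\cup Y_{j-1}}w(x,y),\\
F&=\sum_{j=1}^n\Bigg[\sum_{x\in Y_j}U_j(x)-\frac1n\int\big(e^{U_j(x)}-1\big)\rmd x\Bigg].
\end{align}
For the Poisson process, the $Y_j$ are independent Poisson processes of density $1/n$. Averaging over $Y_n,\dots,Y_1$ in turn shows that $e^F$ has Poisson expectation one. Thus (\ref{gibbs}) gives
\begin{equation}
|\Lambda|\,\Delta(\Lambda)\ge\frac1n\sum_{j=1}^n\int\left\{t_j\left[c(x)-\int w(x,y)\,g_2(x-y)\rmd y\right]-\big(\E e^{U_j(x)}-1\big)\right\}\rmd x .
\label{trial}
\end{equation}
We will let $n\to\infty$, so that $n^{-1}\sum_jt_j\to1/2$.

For (i), take $w=|H|^2$ and $c(x)=\int b_x$, where $b_x(y)=1-e^{-w(x,y)}$. The generating functional of a determinantal process is a Fredholm determinant \cite{ST03a}. Using $1-\lambda\le e^{-\lambda}$ for each eigenvalue, we have
\begin{equation}
\E e^{U_j(x)}=e^{t_jc(x)}\det\big(1-t_j\,b_x^{1/2}\cH_\Lambda b_x^{1/2}\big)\le1 .
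\end{equation}
Also $1-e^{-w}-w(1-w)\ge w^2/2$. Hence (\ref{trial}) gives $|\Lambda|\Delta(\Lambda)\ge\frac14\iint w^2$, which is (i).

For (ii), let $w=|H|^2$ where $|H|^2\ge s_0$, and $w=0$ elsewhere. Take $c(x)=\int w(x,y)\rmd y$, and put $\tau_w=|\Lambda|^{-1}\iint w^2$. By (\ref{key}) at $t=0$, with $q=4$ and $q=3$,
\begin{equation}
c(x)\le\delta\equiv\frac{\epsilon}{s_0}<1,\qquad0\le\tau(\Lambda)-\tau_w\le s_0^{1/2}\epsilon_3=\theta^d .
\end{equation}
The square bracket in (\ref{trial}) equals $\int w^2\rmd y$. The variable $U_j(x)$ has mean zero and is at most $\delta$. Since $h\le0$, its variance is
\begin{equation}
t_j\int w(x,y)^2\rmd y+t_j^2\iint w(x,y)\,w(x,y')\,h(y-y')\rmd y\rmd y'\le t_j\int w(x,y)^2\rmd y .
\end{equation}
For $u\le\delta$ we have $e^u-1-u\le\frac12e^\delta u^2\le(\frac12+\delta)u^2$. Therefore
\begin{equation}
\Delta(\Lambda)\ge\tfrac12\left(\tfrac12-\delta\right)\tau_w\ge\tfrac14\tau(\Lambda)-\tfrac14\theta^d-\tfrac12\delta\epsilon .
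\end{equation}
Because $\delta\epsilon=\eta<\theta^d$, this proves (ii). \hfill$\square$

\subsection{A Matching Upper Bound}

\begin{theorem}\label{sharp}
There is an absolute constant $C$ such that, for every $d$, every determinantal process of unit density with a translationally invariant continuous Hermitian kernel, and every window $\Lambda$,
\begin{equation}
0\le\Delta(\Lambda)-\tfrac14\tau(\Lambda)\le C\,\theta^d .
\end{equation}
\end{theorem}

Only the upper bound remains to be proved. We will use three elementary inequalities, valid for $m\ge0$:
\begin{equation}
\phi(m)\le(m-1)^2,\qquad
\phi(m)\le|m-1|^{3/2},\qquad
\phi(m)\le\tfrac12(m-1)^2+\tfrac12(1-m)_+^3 .
\label{phi}
\end{equation}
For $m\le1$ they follow from the series $\phi(1-u)=\sum_{k\ge2}u^k/[k(k-1)]$. For $m\ge1$ they follow by integrating $\phi'(m)=\ln m\le\min(m-1,\sqrt{m-1})$.

\medskip\noindent
\emph{Step 1: the fourth moment of the conditional kernel.} Let $B(t)=|\Lambda|^{-1}\E\iint|M(x,y)|^4\rmd x\rmd y$, so that $B(0)=\tau(\Lambda)$. For $F(u)=|u|^4$,
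\begin{equation}
R_F(u,v)\le6|u|^2|v|^2+4|u||v|^3+|v|^4\le8|u|^2|v|^2+3|v|^4 .
\end{equation}
By (\ref{dynkin}) and (\ref{key}), $B'\le8T+3\epsilon^2/s^4$, where
\begin{equation}
T=\frac1{|\Lambda|}\,\E\iiint m(z)\,|M(x,y)|^2\,|a_z(x)|^2\,|a_z(y)|^2\rmd x\rmd y\rmd z .
\end{equation}
The Cauchy--Schwarz inequality and (\ref{key}) give
\begin{equation}
\int|M(x,y)|^2|a_z(y)|^2\rmd y\le m(x)\frac{\epsilon}{s^2},\qquad
\int|M(x,y)|^2\rmd y\le\frac{m(x)}{s} .
\label{rows}
\end{equation}

Let $G=\{x:m(x)\le2\}$. In the part of $T$ with $x\notin G$, integrate over $y$ and then over $z$, noting that $m(z)|a_z(x)|^2=|M(x,z)|^2$. By (\ref{rows}) and (\ref{V}), this part is at most
\begin{equation}
\frac{\epsilon}{s^3}\av{m^2\,\mathbf{1}_{m>2}}\le\frac{4\epsilon V}{s^3}\le\frac{4\epsilon^2}{s^4} .
\end{equation}
The part with $y\notin G$ obeys the same bound.

For the part with $x,y\in G$, fix $z$ and put
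\begin{equation}
f=|a_z|^2,\qquad g(x)=\mathbf{1}_G(x)\int_G|M(x,y)|^2f(y)\rmd y .
\end{equation}
The first bound in (\ref{rows}) gives $\|g\|_\infty\le2\epsilon/s^2$. The second shows that the symmetric function $|M|^2$ on $G\times G$ has row integrals at most $2/s$. Hence $\|g\|_{3/2}\le(2/s)\|f\|_{3/2}$, by Schur's test. H\"older's inequality and (\ref{key}) with $q=3$ now give
\begin{equation}
\int fg\le\|f\|_{3/2}\,\|g\|_{3/2}^{1/2}\,\|g\|_\infty^{1/2}
\le\frac{2\epsilon^{1/2}}{s^{3/2}}\int|a_z|^3\le\frac{2\eta}{s^3} .
\label{gain}
\end{equation}
This is where we gain on Theorem \ref{universal}, since $\eta$ is exponentially smaller than $\epsilon$. Averaging over $z$ with the weight $m(z)$, we find $T\le2\eta/s^3+8\epsilon^2/s^4$. Integration in time gives
\begin{equation}
B(t)\le\tau(\Lambda)+\frac{8\eta}{s^2}+\frac{23\epsilon^2}{s^3} .
\label{B}
\end{equation}

\medskip\noindent
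\emph{Step 2: the variance of the birth rate.} Since $|M(x,z)|^4=m(z)^2|a_z(x)|^4$, the identity in (\ref{Vprime}) gives
\begin{equation}
V'-B=\frac1{|\Lambda|}\,\E\iint m(z)\,[1-m(z)]\,|a_z(x)|^4\rmd x\rmd z
\le\frac{\epsilon}{s^2}\av{(1-m)_+}\le\frac{\epsilon^{3/2}}{s^{5/2}} .
\end{equation}
For $s\ge\epsilon$ we have $\epsilon^2/s^3\le\epsilon^{3/2}/s^{5/2}$. Inserting (\ref{B}) and integrating, we obtain
\begin{equation}
V(t)\le\tau(\Lambda)\,t+\frac{8\eta}{s}+16\left(\frac\epsilon s\right)^{3/2}\qquad(s\ge\epsilon).
\label{Vsharp}
\end{equation}

\medskip\noindent
\emph{Step 3: the lower tail of the birth rate.} Let $W(t)=\av{(1-m_t)_+^3}$. For $F(u)=(1-u)_+^3$ and $b\ge0$, we have $R_F(u,-b)\le3(1-u)_+b^2+b^3$. Hence
\begin{equation}
W'\le\frac3{|\Lambda|}\,\E\iint[1-m(x)]_+\,m(z)\,|a_z(x)|^4\rmd x\rmd z+\frac{\epsilon_6}{s^3} .
\end{equation}
We split the integral according to the size of $m(z)$.

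Where $m(z)\ge1/2$, use $m(z)|a_z(x)|^4\le2|M(x,z)|^4$ and integrate over $z$ with (\ref{key}). Only points with $m(x)\le1$ contribute, so this part of the normalized integral is at most $2\epsilon s^{-2}\av{(1-m)_+}$.

Where $m(z)<1/2$, use $m(z)\le[1-m(z)]_+$ and $[1-m(x)]_+\le1$, and integrate over $x$. This part is at most $\epsilon s^{-2}\av{(1-m)_+}$.

By (\ref{V}), we conclude that $W'\le9\epsilon^{3/2}s^{-5/2}+\epsilon_6s^{-3}$, and so
\begin{equation}
W(t)\le6\left(\frac\epsilon s\right)^{3/2}+\frac{\epsilon_6}{2s^2} .
\label{W}
\end{equation}

\medskip\noindent
\emph{Step 4: the last points.} The derivative of $F(u)=|u-1|^{3/2}$ is H\"older continuous, with exponent $1/2$ and constant $3/\sqrt2$. Thus $R_F(u,v)\le\sqrt2\,|v|^{3/2}$. By (\ref{dynkin}) and (\ref{key}), the time derivative of $\av{|m-1|^{3/2}}$ is at most $\sqrt2\,\epsilon_3s^{-3/2}$. Therefore
\begin{equation}
\av{|m_t-1|^{3/2}}\le\frac{3\epsilon_3}{\sqrt s} .
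\label{late}
\end{equation}

\medskip\noindent
\emph{Step 5: integration over time.} Let $s_1=0.9^d$, so that $\epsilon<s_0<s_1<1$. In (\ref{entropy}), use the third bound of (\ref{phi}) for $s\ge s_1$, the first for $s_0\le s<s_1$, and the second for $s<s_0$. Inserting (\ref{Vsharp}), (\ref{W}) and (\ref{late}), we find
\begin{equation}
\Delta(\Lambda)\le\frac{\tau(\Lambda)}4+\epsilon s_1
+C\left[\eta\ln\frac1{s_0}+\frac{\epsilon^{3/2}}{s_0^{1/2}}+\frac{\epsilon_6}{s_1}+\epsilon_3s_0^{1/2}\right].
\end{equation}
The second and fourth terms in the bracket equal $\theta^d$, by (\ref{constants}). The other error terms satisfy $\epsilon s_1\le0.70^d$, $\epsilon_6/s_1\le0.72^d$ and $\eta\ln(1/s_0)\le d\eta\le C\theta^d$. This proves the theorem. \hfill$\square$

\section{Results for the Fermi Sphere and for Sphere Packings}

\subsection{Asymptotic Optimality of the Fermi Sphere}

\begin{theorem}\label{fermi}
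The entropy deficit of the Fermi-sphere process satisfies
\begin{equation}
\Delta_F\sim\sqrt{\frac2{3\pi d}}\left(\frac4{\sqrt{27}}\right)^d\qquad(d\to\infty),
\label{DeltaF}
\end{equation}
so that $\theta^d/\Delta_F\to0$ exponentially fast. Moreover:

{\rm(i)} every determinantal process with a translationally invariant continuous Hermitian kernel has $\Delta\le\Delta_F+C\theta^d$;

{\rm(ii)} every homogeneous point process of unit density with pair correlation function {\rm(\ref{g2F})} has $\Delta\ge\Delta_F-C\theta^d$.
\end{theorem}

Let $\tau_F$ be the value of $\tau$ for the Fermi sphere. Passing to large cubes in Theorem \ref{sharp} gives $0\le\Delta_F-\tau_F/4\le C\theta^d$. Formula (\ref{DeltaF}) then follows from the evaluation of $\tau_F$ in Appendix A, and (ii) follows from Theorem \ref{lower}(ii).

For (i), it suffices to check that $\tau\le\tau_F$, which is a standard rearrangement argument. By Plancherel's theorem,
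\begin{equation}
\tau=\int_{\mathbb{R}^d}|H|^4=Q(\tilde H,\tilde H,\tilde H,\tilde H),\qquad
Q(f_1,f_2,f_3,f_4)=\int(f_1*f_2)(f_3*f_4).
\end{equation}
By the Brascamp--Lieb--Luttinger inequality \cite{BLL}, $Q$ does not decrease when its nonnegative arguments are replaced by their symmetric decreasing rearrangements. For such arguments $Q=\int f_1\,(f_2*f_3*f_4)$, and the triple convolution is again symmetric decreasing. Subject to (\ref{symbol}), this integral is therefore largest when $f_1$ is the indicator function of the Fermi ball. Replacing the four arguments in turn gives $\tau\le\tau_F$. \hfill$\square$

\subsection{Comparison with Sphere Packings}

Consider a homogeneous process in which no two points are closer than $D$. At unit density this is a packing with coverage fraction $1/2^d$. Its relative entropy in $\Lambda$ is at least $-\ln p$, where $p$ is the probability that a Poisson configuration in $\Lambda$ has no pair closer than $D$.

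Janson's inequality \cite{JLR}, applied to the occupation variables of small cells whose size then tends to zero, gives $p\le\exp[-\mu^2/(\mu+\nu)]$. Here $\mu$ is the expected number of close pairs, and $\nu$ is the expected number of ordered pairs of distinct close pairs that share a point. For large cubes, $\mu\sim|\Lambda|/2$ and $\nu\sim|\Lambda|$. Hence every such packing has
\begin{equation}
\Delta\ge\frac16\qquad\text{for all }d .
\end{equation}
By Theorem \ref{universal}, the determinantal processes considered here fall short of this by a factor exponential in $d$.

The coupling (\ref{coupling}) gives a more direct comparison. Let $\Phi$ be any statistic that changes by at most one when a point is added. Then
\begin{equation}
\frac{|\E\Phi(X)-\E\Phi(Y)|}{|\Lambda|}\le\frac\pi2\,(0.8773\ldots)^d .
\end{equation}
One example is the size of the largest subset of the points that forms a packing of a given diameter. Thus the fraction of points that must be discarded to obtain a true packing is the same as for the Poisson process, up to an exponentially small additive error. This extends the observations on nearest neighbors in \cite{TSZ,BO18} to statistics of the whole configuration.

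\section{Conclusions and Discussion}

We have shown that homogeneous determinantal processes with continuous Hermitian kernels approach the Poisson process exponentially fast in entropy per particle. The optimal rate, $4/\sqrt{27}$ per dimension, is set by the sharp Young inequality and is attained by the Fermi sphere. The determinantal form alone does not force this behavior. For instance, one uniform point in each cell of a unit grid is a determinantal process with a discontinuous, inhomogeneous Hermitian kernel, and it has $\Delta=1$ in every dimension.

The results also make two aspects of the decorrelation principle precise. In the expansion of the excess entropy in correlation functions \cite{NG58}, the two-body term is $-\frac12\int\phi(g_2)$. For a translationally invariant kernel, the series for $\phi$ and (\ref{key}) give $\frac12\int\phi(g_2)=\tau/4+O(\epsilon_6)$. By Theorem \ref{sharp}, the total contribution of everything beyond pairs is $O(\theta^d)$. In addition, it was shown in \cite{TSZ} that a determinantal process can require interactions among three or more particles. Theorem \ref{fermi}(ii) limits their thermodynamic effect for the Fermi sphere. A homogeneous state of a pair potential that reproduces (\ref{g2F}) at unit density could recover only an exponentially small fraction of the deficit.

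Several questions remain. The relative error in Theorem \ref{fermi}(i) and (ii) is $O(0.994^d)$, so these statements are informative only in very high dimensions, unlike Theorem \ref{universal}. We do not know whether the Fermi sphere maximizes $\Delta$ exactly among translationally invariant kernels for fixed $d$, even for $d=1$. It cannot be the only maximizer when $d\ge2$, since every Fermi ellipsoid has the same deficit. For kernels that are not translationally invariant, a factor of order $d^{3/2}$ separates (\ref{upper}) from (\ref{DeltaF}). Finally, we have not shown that the coupling rate in (\ref{coupling}) is optimal, and our method does not cover non-Hermitian kernels.

\appendix
\section{The Order Metric of the Fermi Sphere for Large $d$}

The Fourier transform of $H^2$ is the overlap of two Fermi balls whose centers are a distance $k$ apart, divided by the volume of one ball. With $x=k/(2K)$, it vanishes for $x\ge1$, and for $x<1$ it equals \cite{TSZ}
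\begin{equation}
\alpha(x)=c_d\int_x^1(1-u^2)^{(d-1)/2}\rmd u,\qquad
c_d=\frac{2\,\Gamma(1+d/2)}{\sqrt\pi\,\Gamma[(d+1)/2]}\sim\sqrt{\frac{2d}\pi} .
\end{equation}
By Plancherel's theorem, $\tau_F=d\,2^d\int_0^1x^{d-1}\alpha(x)^2\rmd x$. Inserting the factor $u/x\ge1$ in the integral for $\alpha$ gives
\begin{equation}
\alpha(x)\le\frac{c_d\,(1-x^2)^{(d+1)/2}}{(d+1)\,x} .
\end{equation}
As $d\to\infty$ that integral concentrates at $u=x$. The ratio of the two sides therefore tends to one, uniformly on compact subsets of $(0,1)$. The function $\ln[x(1-x^2)]$ has a unique maximum at $x=1/\sqrt3$, where its value is $\ln(2/\sqrt{27})$ and its second derivative is $-9$. Laplace's method now yields
\begin{equation}
\tau_F\sim\frac{2^{d+1}}\pi\int_0^1x^{d-3}(1-x^2)^{d+1}\rmd x
\sim\frac{2^{d+1}}\pi\cdot2\sqrt3\,\sqrt{\frac{2\pi}{9d}}\left(\frac2{\sqrt{27}}\right)^d
=4\sqrt{\frac2{3\pi d}}\;\epsilon .
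\end{equation}

\end{document}
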